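\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\conv}{\mathrm{conv}}

\title{Learning over Restricted Parameter Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how an arbitrary set $S\subseteq\R^d$ of allowed parameters
affects sample complexity when each example is a convex constraint and the
learner must output a point of $S$. This setting includes proper learning of
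multiclass linear predictors with restricted weights and arbitrarily many
labels, as well as chance-constrained optimization over $S$. Uniform
convergence can fail here, and the best previous bound for general $S$ is linear
in the Helly number $h$ of $S$. We show that the true dependence on $h$ is
logarithmic. For every $S$, $O((d^3+d^2\log h+d\log\frac1\delta)/\eps)$ samples
suffice and $\Omega((\log h+\log\frac1\delta)/\eps)$ are necessary. Agnostic
learning also has logarithmic dependence on $h$. In contrast, the standard
algorithm, which optimizes subject to the sampled constraints, can require
$\Omega(h/\eps)$ samples even in the plane. Our learner solves many random
subproblems and returns a point of $S$ that is central among their solutions.
The analysis has two steps. We first represent a region crowded with bad
solutions by a few of those solutions. We then fix the region, which leaves a
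low-dimensional problem in which $S$ plays no role.
\end{abstract}

\section{Introduction}

In many learning problems, the parameters that handle a given example correctly
form a convex set. If every parameter in $\R^d$ is allowed, convexity alone
makes learning possible: a canonical consistent parameter is determined by $d$
of the examples, and so it generalizes from $O(d/\eps)$ samples. This holds
however complicated the convex sets are. Often, however, only the parameters in
some set $S$ are allowed. They may have to be integral, obey congruences, or
come from an irregular list of available values. Two difficulties then arise.
First, a point of $S$ need not be determined by few examples. Second, one
cannot fall back on uniform convergence, because the relevant VC dimension is
infinite already in the plane.

How many samples does the restriction to $S$ cost? Two general answers are
known. If $S$ is finite, a union bound gives $O(\log|S|/\eps)$ \citep{LA08}.
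For general $S$, \citet{DLOR15} proved a bound of $O(h\log(1/\eps)/\eps)$. Here
$h$ is the \emph{Helly number} of $S$, the number of convex constraints needed
to certify that a system has no solution in $S$. They point out that the union
bound is the better of the two whenever $h>\ln|S|$. On the other hand, $h$ is
finite for many infinite sets. Thus neither bound describes the sample
complexity, and to our knowledge no bound sublinear in $h$ was known for
general $S$.

Linearly separable classes \citep{DS14,MR16} give a concrete example. Each label
$q\in Q$ of an instance $v$ receives a score
$\langle w,\psi(v,q)\rangle+b(v,q)$, and the weight vector $w$ predicts the
label with the highest score. The weights that give the true label the highest
score form a closed convex set.\footnote{A tie with the true label therefore
counts as correct. This is immaterial under the convention of \citet{MR16} that
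allowed weights produce no ties.} With unrestricted weights, the sample
complexity does not depend on $|Q|$. If the learner must output $w\in S$,
counting labelings gives a bound proportional to $d\log|Q|$, which says nothing
when the labels are, for example, sequences of unbounded length. Our results
identify exactly which sets $S$ admit a bound independent of the labels and
features.

\paragraph{Our Main Results}
We answer the following question, up to factors that depend polynomially on the
dimension and not at all on $S$.

\begin{quote}
Given $S\subseteq\R^d$, how many draws from an unknown distribution over convex
constraints are needed to find a point of $S$ whose probability of violating a
fresh constraint is within $\eps$ of the best possible in $S$?
\end{quote}

The answer is governed by $\log h$. Since $h\le|S|$, this quantity is bounded by
both of the earlier complexity measures. The following table summarizes our
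results for constant confidence. The lower bounds in the first two rows hold
for \emph{every} $S$ with Helly number $h\geq4$.

\begin{center}\footnotesize
\begin{tabular}{|p{3.1cm}||p{6.1cm}|p{5.1cm}|}
\hline
\multicolumn{3}{|c|}{Sample Complexity over a Set $S\subseteq\R^d$ with Helly Number $h$}\\
\hline
Task & Upper bound & Lower bound\\
\hline
Realizable learning & $O(d^2(d+\log h)/\eps)$\newline Theorem~\ref{thm:real}
& $\Omega(\log h/\eps)$\newline Theorem~\ref{thm:lower}\\
\hline
Agnostic learning & $O(d^4(d^2+\log h)\log(1/\eps)/\eps^2)$\newline Theorem~\ref{thm:agn}
& $\Omega(\log h/\eps^2)$\newline Theorem~\ref{thm:lower}\\
\hline
Optimizing subject to the whole sample & $O(h\log(1/\eps)/\eps)$\newline\citep{DLOR15}
& $\Omega(h/\eps)$ for some $S\subset\R^2$\newline Theorem~\ref{thm:plane}\\
\hline
\end{tabular}
\end{center}

In each fixed dimension, the realizable bounds match up to constant factors and
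the agnostic bounds match up to a factor of $\log(1/\eps)$. We do not determine
the best polynomial in $d$.

The last row shows that the exponential improvement requires a different
algorithm. Ours calls the standard algorithm on $O(dh)$ overlapping subsamples
and aggregates the answers. It uses no structure of $S$ beyond the Helly number.
When there is also a convex objective, the aggregated point has an objective
value at least as good as that of the standard algorithm.

\subsection{Related Work}

Optimizing subject to sampled convex constraints is known as the scenario
approach \citep{CC05,CG08}. \citet{CLF12} extended its analysis to
mixed-integer variables, with a bound exponential in the number of integer
variables. \citet{MSL15} obtained a linear bound for binary variables by a union
bound. \citet{DLOR15} introduced the problem for general $S$;
Appendix~\ref{sec:known} states their theorem. In discrete geometry,
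\citet{BM03} and \citet{AW12} showed that lattices, and then all closed sets of
finite Helly number, have fractional Helly number at most $d+1$. These results
already suggest that $h$ overstates the complexity of typical systems. They
assert the existence of a point in some positive fraction of the constraints,
whereas we must find one in almost all of them from a small sample.

Our analysis adapts the two-step method that \citet{MR16} developed for
auctions. They factor a function through an intermediate label, use linear
separability to describe each labeling by a few sample points, and then analyze
the low-dimensional class that remains once the labeling is fixed. Our
intermediate label is a region of parameter space, and it is described by a few
\emph{solutions of subproblems}. The number of subproblems enters only through
the count of descriptions, which is why $h$ appears inside a logarithm.

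\citet{DS14} proved the compression theorem for linearly separable classes, and
showed that some learnable multiclass classes have no proper learner.
\citet{BHMZ20} connected proper binary classification to a Helly number, with a
learner that projects a vote of subsample hypotheses back into the class. The
guarantee for that learner requires finite VC dimension. We use their block
argument for stable compression in Lemma~\ref{lem:fixed}, and our realizable
lower bound is a hidden-element argument of the kind used in both of these
papers.

The components of our algorithm are also known. Bagging is due to \citet{Bre96},
and \citet{Lar23} proved that it is an optimal binary PAC learner.
\citet{KBMG17} aggregate hypotheses trained on disjoint samples using Radon
points. Centerpoints inside a set $S$ are studied by \citet{BO17}. The fact that
taking convex hulls multiplies violation probabilities by at most $d+1$ appears
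in \citet{GZMGL16}. Combining these tools with disjoint subsamples would still
cost a factor of $h$. Our contribution is to show that the subsamples can all
be drawn from one sample whose size is logarithmic in $h$.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Convex Constraint Preliminaries}
Fix $S\subseteq\R^d$ with at least two points. A \emph{constraint} is a closed
convex subset of $\R^d$. For a distribution $\D$ over constraints and any
$x\in\R^d$, let $\err(x)=\Pr_{C\sim\D}[x\notin C]$. A learner receives
independent draws $C_1,\dots,C_N$ from $\D$ and outputs a point $y\in S$. It
\emph{$(\eps,\delta)$-learns} if $\err(y)\le\inf_{s\in S}\err(s)+\eps$ with
probability at least $1-\delta$. The \emph{agnostic} problem requires this for
all $\D$. The \emph{realizable} problem requires it when some point of $S$ has
error zero. As is customary, we take all events and selections to be
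measurable; this is automatic when $\D$ has countable support.

We use two classical facts. By Helly's theorem, a finite family of convex sets
in $\R^d$ with empty intersection has at most $d+1$ members with empty
intersection. By Carath\'eodory's theorem, each point of $\conv(Y)$ lies in the
convex hull of at most $d+1$ affinely independent points of $Y$. We call such a
hull a \emph{simplex}, whatever its dimension. Every simplex is an intersection
of at most $2d+1$ closed halfspaces.

\paragraph{Helly Numbers}
The \emph{Helly number} $h=h(S)$ is the least integer such that every finite
family of convex sets with no common point in $S$ has a subfamily of at most $h$
sets with no common point in $S$. If there is no such integer, $h=\infty$. For
example, $h(\Z^a\times\R^b)=(b+1)2^a$ \citep{AW12}, while a circle has infinite
Helly number. The Helly number is subadditive under unions, and it does not
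increase when $S$ is intersected with a convex set.

The next two standard lemmas are all that we need to know about $S$.

\begin{definition}
Let $h<\infty$, and let $(x_j)_{j\in J}$ be a nonempty finite list of points of
$S$. A \emph{center} of the list is a point $y\in S$ such that
$y\in\conv\{x_j:j\in J\setminus J'\}$ for every $J'\subseteq J$ with
$|J'|<|J|/h$.
\end{definition}

\begin{lemma}\label{lem:center}
Every such list has a center.
\end{lemma}
\begin{proof}
No $h$ of the sets $J'$ cover $J$, so any $h$ of the hulls share a point $x_j$.
By the definition of $h$, all of the hulls share a point of $S$.
\end{proof}

\begin{lemma}\label{lem:witness}
If $h(S)=h<\infty$, there are distinct points $s_1,\dots,s_h\in S$ such that no
point of $S$ lies in all of the polytopes $K_j=\conv\{s_i:i\ne j\}$. If
$h(S)=\infty$, such points exist for arbitrarily large $h$.
\end{lemma}
\begin{proof}
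Take an inclusion-minimal family $K'_1,\dots,K'_h$ of convex sets with no common
point in $S$, and choose $s_i\in S\cap\bigcap_{j\ne i}K'_j$. Then
$s_i\notin K'_i$, so the points are distinct, and $K_j\subseteq K'_j$.
\end{proof}

\paragraph{Learning Theory Preliminaries}
Halfspaces in $\R^d$ have VC dimension $d+1$, and taking complements preserves
VC dimension. Intersections of $t$ sets, each from a family of VC dimension at
most $V$, form a family of VC dimension $O(Vt\log 2t)$. A family of VC dimension
at most $V$ cuts out at most $(m+1)^V$ subsets of any $m$ points. See
\citet{BEHW89} for these facts.

\begin{theorem}[\citealp{HW87,BEHW89}]\label{thm:net}
Let a family of sets have VC dimension at most $V$, where $V\ge1$, and let
$\eta\in(0,\frac12]$. For every probability distribution, some set of
$O(\frac V\eta\log\frac1\eta)$ points meets every member of the family that has
probability greater than $\eta$.
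\end{theorem}

Such a set is an \emph{$\eta$-net}. Fix an integer constant $c_0$ such that
$\frac12$-nets of size at most $c_0V$ always exist.

Our plan is as follows. A center of $M$ points can lie in a halfspace only if
that halfspace contains at least $M/h$ of the points. We will generate
$M=O(dh)$ points of $S$ so that every region of bad parameters, from a suitable
family, contains only $O(d)$ of them. The next section shows how to do this with
a sample whose size grows as $\log M$.

\section{A Framework for Analyzing Bagging Via Intermediate Regions}
\label{sec:framework}

A \emph{base rule} is a deterministic map from finite lists of constraints to
$S\cup\{\bot\}$. It is \emph{consistent} if it returns a point of $S$ satisfying
all the listed constraints whenever one exists, and $\bot$ otherwise. It is an
\emph{empirical risk minimizer} if it always returns a point of $S$ violating as
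few of them as possible. The symbol $\bot$ belongs to no subset of $\R^d$.

Given integers $k\ge1$ and $M\ge4k$, \emph{$(k,M)$-bagging} proceeds as follows.
Independently of the sample, form sets $T_1,\dots,T_M\subseteq[N]$ by placing
each index in each set independently with probability $1/(2k)$. The
\emph{output} $X_j$ is the value of the base rule on $(C_i)_{i\in T_j}$.

When $M$ is large, each example is reused many times and the outputs are highly
dependent. Among any $2k$ of the subsamples, however, each has a constant
fraction of its examples to itself in expectation. The following definition asks
for a guarantee about $2k$ outputs only.

\begin{definition}[$(k,\alpha)$-avoidable family]\label{def:avoid}
Fix $\D$, $N$ and a base rule. A family $\RR$ of subsets of $\R^d$ is
\emph{$(k,\alpha)$-avoidable} if:
\begin{enumerate}
\item[(1)] $\RR$ has VC dimension at most $V$, for some $V\ge1$ with
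$k\ge c_0V$.
\item[(2)] For every map $\varphi$ from $k$-tuples of outputs to $\RR$,
\[
\Pr\big[X_{k+1},\dots,X_{2k}\in\varphi(X_1,\dots,X_k)\big]\le\alpha .
\]
\end{enumerate}
\end{definition}

The family $\RR$ is used only in the analysis and may depend on $\D$. The
simplest case illustrates the definition and sets up notation for later use.

\begin{example}\label{ex:single}
Let the base rule be consistent, let $k\ge c_0$, and let $\RR$ consist of the
singletons $\{x\}$ with $\err(x)>\eta$. For $k<j\le2k$, let $F_j$ be the set of
indices that lie in $T_j$ and in no other set among $T_1,\dots,T_{2k}$. These
sets are disjoint, and their total size $F$ is binomial with $N$ trials and
success probability
\begin{equation}\label{eq:private}
\tfrac12\left(1-\tfrac1{2k}\right)^{2k-1}\ge\tfrac1{2e}.
\end{equation}
Condition on $T_1,\dots,T_{2k}$ and on the constraints indexed by
$T_1\cup\dots\cup T_k$. This fixes $\varphi(X_1,\dots,X_k)=\{x\}$, while the
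constraints indexed by the sets $F_j$ remain independent draws from $\D$. If
$X_{k+1}=\dots=X_{2k}=x$, then $x$ satisfies all $F$ of them. Hence $\RR$ is
$(k,\alpha)$-avoidable with $\alpha=\E(1-\eta)^F\le e^{-\eta N/(2e)}$.
\end{example}

The main theorem of this section passes from $2k$ outputs to all $M$ of them,
and from one region to the whole family.

\begin{theorem}\label{thm:framework}
If $\RR$ is $(k,\alpha)$-avoidable, then with probability at least
$1-M^{2k}\alpha$, every $R\in\RR$ satisfies $|\{j:X_j\in R\}|<4k$.
\end{theorem}

Informally, a region containing $4k$ outputs can be replaced by a region that is
determined by $k$ of them and still contains $k$ others. There are at most
$M^{2k}$ ways to name these outputs, and condition (2) applies to each. The
proof is in Appendix~\ref{sec:omitted}.

\section{Consequences for Learning over Restricted Parameter Sets}
\label{sec:consequences}

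We apply Theorem~\ref{thm:framework} to truncated halfspaces in the realizable
problem and to simplices in the agnostic problem. Proofs not given here appear
in Appendix~\ref{sec:omitted}.

Once a region is fixed, we can ignore $S$ and ask whether \emph{any} point of
the region satisfies a batch of fresh constraints. This question has a
compression scheme of size $d$, which gives the following bound.

\begin{lemma}\label{lem:fixed}
Let $\eta\in(0,1]$, and let $R\subset\R^d$ be a compact convex set all of whose
points have error greater than $\eta$. For independent draws $C_1,\dots,C_n$
from $\D$,
\[
\Pr[R\cap C_1\cap\dots\cap C_n\ne\emptyset]\le(4e)^de^{-\eta n/2}.
\]
\end{lemma}

A \emph{cap} is the intersection of a closed halfspace with a closed ball
centered at the origin. These balls are nested, so caps have VC dimension at
most some integer $V=O(d)$. Set $k=c_0V$ and $M=4kh$. The \emph{bagged center}
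algorithm runs $(k,M)$-bagging with any consistent base rule. If some output is
$\bot$, it reports, correctly, that the sample has no common point in $S$.
Otherwise it returns any center of $X_1,\dots,X_M$.

\begin{theorem}\label{thm:real}
There is an absolute constant $c$ with the following property. Let
$S\subseteq\R^d$ have Helly number $h<\infty$, let $\eps,\delta\in(0,1)$, and
let
\[
N\ \ge\ c\,\frac{d^3+d^2\ln h+d\ln(1/\delta)}{\eps}.
\]
For every $\D$, the bagged center algorithm returns a point of error greater
than $\eps$ with probability at most $\delta$. In particular, it
$(\eps,\delta)$-learns in the realizable problem.

If the base rule returns a feasible point minimizing a quasiconvex objective
$f$, then the returned point $y$ also satisfies $f(y)\le f(s)$ for every
$s\in S\cap C_1\cap\dots\cap C_N$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/(d+1)$, and let $\RR$ be the family of caps all of whose points
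have error greater than $\eta$. We first show that $\RR$ is avoidable. Fix a map
$\varphi$ and condition as in Example~\ref{ex:single}, which fixes
$R=\varphi(X_1,\dots,X_k)$. If $X_j\in R$ for some $k<j\le 2k$, then consistency
gives $R\cap\bigcap_{i\in F_j}C_i\ne\emptyset$. These $k$ nonemptiness events
are conditionally independent, because the sets $F_j$ are disjoint. By
Lemma~\ref{lem:fixed}, inequality~\eqref{eq:private}, and
$1-e^{-\eta/2}\ge\eta/3$,
\[
\Pr[X_{k+1},\dots,X_{2k}\in R]
\le(4e)^{dk}\,\E e^{-\eta F/2}
\le(4e)^{dk}e^{-\eta N/(6e)} .
\]
Theorem~\ref{thm:framework} now shows that every member of $\RR$ contains fewer
than $4k$ outputs, except with probability
\[
(4kh)^{2k}(4e)^{dk}e^{-\eta N/(6e)}.
\]
Since $k=O(d)$, this is at most $\delta$ when $c$ is large enough.

It remains to show that a center $y$ with $\err(y)>\eps$ forces $4k$ outputs
into a member of $\RR$. Let $B$ be a closed ball centered at the origin that
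contains all the outputs, and define
\[
G=\conv\{x\in B:\err(x)\le\eta\}.
\]
Constraints are closed, so $\err$ is lower semicontinuous by Fatou's lemma, and
$G$ is compact. Each point of $G$ is a convex combination of at most $d+1$
points of error at most $\eta$. A constraint containing those points contains
their combination, so every point of $G$ has error at most $(d+1)\eta=\eps$.

Thus $y\notin G$, and some closed halfspace $H$ contains $y$ and is disjoint
from $G$. The cap $H\cap B$ belongs to $\RR$. If it contained fewer than
$4k=M/h$ outputs, then $y$ would lie in the convex hull of the other outputs.
Those all lie in the convex complement of $H$, which is a contradiction.

For the last claim, a point $s\in S$ that satisfies the whole sample is feasible
for every subproblem. Hence $f(X_j)\le f(s)$ for all $j$, and $y$ lies in the
convex hull of the $X_j$.
\end{proof}

The bagged center may violate some of the sampled constraints. Like the bound of
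\citet{DLOR15}, its guarantee concerns fresh ones.

The agnostic problem needs another idea, since the step that passes to $G$ would
multiply the optimal error by $d+1$. For a simplex $\sigma$, define
\[
\kappa(\sigma)=\Pr_{C\sim\D}[C\cap\sigma=\emptyset].
\]
This is the part of the error that all points of $\sigma$ have in common. The
framework shows that $\kappa$ cannot be much larger than the optimal error on a
simplex that contains many outputs.

\begin{lemma}\label{lem:agn-avoid}
Let the base rule be an empirical risk minimizer, and fix $z\in S$ and
$\gamma\in(0,1]$. Let $k=c_0V$, where $V=O(d^2\log2d)$ is an integer bounding
the VC dimension of simplices. The family of simplices $\sigma$ with
$\kappa(\sigma)>\err(z)+\gamma$ is $(k,e^{-\gamma^2N/3328})$-avoidable.
\end{lemma}

Next, if the center of the outputs in a simplex has error well above $\kappa$,
then some smaller simplex has noticeably larger $\kappa$ and retains many of the
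outputs. Write $J(\sigma)=\{j:X_j\in\sigma\}$.

\begin{lemma}\label{lem:descent}
There is an integer $\Gamma$, depending only on $d$ and satisfying
$\ln\Gamma=O(d^2\log2d)$, with the following property. Fix any
$X_1,\dots,X_M\in S$, a simplex $\sigma$ with $J(\sigma)\ne\emptyset$, and a
center $y$ of $(X_j)_{j\in J(\sigma)}$. Then some simplex
$\sigma'\subseteq\sigma$ satisfies
\[
|J(\sigma')|\ge\frac{|J(\sigma)|}{h\Gamma}
\qquad\text{and}\qquad
\kappa(\sigma')\ge\kappa(\sigma)+\frac{\err(y)-\kappa(\sigma)}{2d+2}.
\]
\end{lemma}

Within $O(d\log\frac1\eps)$ applications of Lemma~\ref{lem:descent}, we must
meet a simplex whose center is nearly optimal. The learner does not know which
simplex this is, so it compares all of the centers on a validation sample.

\begin{theorem}\label{thm:agn}
Let $S\subseteq\R^d$ have Helly number $h<\infty$, and let
$\eps,\delta\in(0,\frac12]$. The agnostic problem over $S$ can be
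$(\eps,\delta)$-learned with
\[
O\left(\frac{d^4(d^2+\ln h)\ln(1/\eps)+\ln(1/\delta)}{\eps^2}\right)
\]
samples.
\end{theorem}

Theorem~\ref{thm:agn} also covers real-valued losses. Suppose that each loss
$\ell(\cdot,\xi):\R^d\to[0,1]$ has closed convex sublevel sets. Replace an
example $\xi$ by the constraint $\{x:\ell(x,\xi)\le U\}$, where $U$ is
independent and uniform on $[0,1]$. Then $\err(x)=\E\,\ell(x,\xi)$. No Lipschitz
condition or bound on the diameter of $S$ is needed.

The logarithm of the Helly number is unavoidable for every parameter set.

\begin{theorem}\label{thm:lower}
Let $S$ have Helly number $h<\infty$, and let $\eps\le\frac14$ and
$\delta<\frac14$. Any possibly randomized learner that $(\eps,\delta)$-learns
over $S$ needs
\[
N\ge\frac1{4\eps}\ln\frac{h-1}{4\delta}
\]
samples in the realizable problem. If $h\ge4$, it needs $N\ge\ln h/(64\eps^2)$
samples in the agnostic problem. If $h(S)=\infty$, no finite sample size
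suffices for either problem. These statements hold even when the constraints
come from linear predictors with finitely many labels.
\end{theorem}

Combining the upper and lower bounds gives the characterization.

\begin{corollary}
A set $S\subseteq\R^d$ is learnable, in either problem, if and only if its Helly
number $h$ is finite. For $\eps\le\frac14$ and $\delta\le\frac1{16}$, its
realizable sample complexity is
\[
\Theta\left(\frac{\log h+\log(1/\delta)}{\eps}\right),
\]
where the implied constants are independent of $S$ and at most polynomial in
$d$.
\end{corollary}

\appendix

\section{Open Problems}

\begin{enumerate}
\item Do $\tilde O((d+\log h)/\eps)$ samples suffice for every $S$ at constant
confidence? Our proof loses one factor of $d$ by using subsamples of size about
$N/d$, and another by taking a convex hull.
\item Can the factor $\log(1/\eps)$ be removed from Theorem~\ref{thm:agn}?
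\item Is logarithmic dependence on $h$ possible for a learner that satisfies
every sampled constraint?
\end{enumerate}

\section{Formal Statement of the Known Guarantee for General Parameter Sets}
\label{sec:known}

The \emph{scenario optimum} minimizes a linear objective over
$S\cap C_1\cap\dots\cap C_N$, with a fixed rule for ties. We record the earlier
guarantee for comparison; our proofs do not use it.

\begin{theorem}[Theorem 1.3 of \citealp{DLOR15}]
Let $S$ have Helly number $h<\infty$, and suppose that the scenario optimum
exists. If
\[
N\ge\frac{2(h-1)}\eps\ln\frac1\eps+\frac2\eps\ln\frac1\delta+2(h-1),
\]
then the scenario optimum has error greater than $\eps$ with probability at most
$\delta$.
\end{theorem}

\section{A Linear Lower Bound for the Scenario Optimum in the Plane}

\begin{theorem}\label{thm:plane}
For every $n\ge1$, there is a finite set $S\subset\R^2$ with $n<h(S)\le4n$ and
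the following property. For every $\eps\le\frac14$, there is a realizable
distribution under which, whenever $N\le n/(16\eps)$, the scenario optimum for
the objective $x_1$ has error greater than $\eps$ with probability at least
$\frac12$.
\end{theorem}

On the same instances, the bagged center needs only $O(\log(2n)/\eps)$ samples
for constant confidence.

\begin{proof}
Call $x_1$ the \emph{position} of a point $(x_1,x_2)$, and call $x_2-x_1^2$ its
\emph{height}. On a segment whose endpoints have positions $a<b$, the point at
position $x$ has height $(x-a)(b-x)$ plus a convex combination of the endpoints'
heights.

For a binary string $v$ of length at most $n$, let $t(v)=\sum_iv_i20^{-i}$. If
$|v|=n$, let $s_v$ have position $t(v)$ and height $0$, and call it a
\emph{leaf}. If $|v|<n$, put $w=20^{-|v|-1}$, and let $s_v$ have position
$t(v)+w/2$ and height $w^2$. Let $S$ consist of all these points, and let
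$S_v=\{s_u:v\text{ is a prefix of }u\}$.

Fix $v$ with $|v|<n$. The affine map
\[
(x_1,x_2)\mapsto
\left(\frac{x_1-t(v)}{w},\ \frac{x_2-2t(v)x_1+t(v)^2}{w^2}\right)
\]
divides heights by $w^2$. In the new coordinates, $s_v$ has position $\frac12$
and height $1$. The points of $S_{v0}$ and $S_{v1}$ have positions in
$[0,\frac1{19}]$ and $[1,\frac{20}{19}]$, respectively, and heights at most
$\frac1{400}$. Applying this description at the proper prefixes of $v$ shows that
each point of $S\setminus S_v$ differs in position from every point of $S_v$ by
at least $20(\frac12-\frac1{19})>8$. In particular, its position lies outside
$[-8,8]$.

For $j\in[n]$, let $D_j$ be the convex hull of the leaves $s_a$ with $a_j=1$. We
establish two properties for each $v$ with $|v|<n$.

\emph{(a) If $l\in S_{v0}$, $r\in S_{v1}$ and $o\in S\setminus S_v$, then
$s_v\in\conv\{l,r,o\}$.} At position $\frac12$, the segment from $l$ to $r$ has
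height at most $\frac12(\frac12+\frac1{19})+\frac1{400}<1$. The segment from $o$
to whichever of $l,r$ lies on the other side of $\frac12$ has height at least
$7.5(\frac12-\frac1{19})>1$ there. So $s_v$ lies between two points of the
triangle.

\emph{(b) If $j=|v|+1$, then $D_j$ is disjoint from $S_{v0}\cup\{s_v\}$.} The
leaves spanning $D_j$ have height zero and positions outside $(-8,1)$. They
therefore lie on or above the line through the points of height zero at
positions $-8$ and $1$. This line has height at least $4$ over $[0,\frac12]$, so
$S_{v0}\cup\{s_v\}$ lies strictly below it.

Now let $A\subseteq[n]$ have indicator string $a$. We claim that $s_a$ is the
unique leftmost point of $S\cap\bigcap_{j\in A}D_j$. It belongs to this set. Let
$s\ne s_a$ be a point of $S$ whose position is no larger, and let $v$ be the
longest string with $s,s_a\in S_v$. Then $s_a\in S_{v1}$ and
$s\in S_{v0}\cup\{s_v\}$. Thus $j=|v|+1$ belongs to $A$, and $s\notin D_j$
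by (b). This proves the claim. Property (b) also shows that $s_a\notin D_j$ for
every $j\notin A$.

Let $\D$ give probability $4\eps/n$ to each $D_j$ and the remaining probability
to $\R^2$. The all-ones leaf has error zero. If $A$ indexes the sets $D_j$ that
appear in the sample, the scenario optimum has error $4\eps(1-|A|/n)$. When
$N\le n/(16\eps)$, we have $\E|A|\le n/4$. By Markov's inequality, the error
exceeds $2\eps$ with probability at least $\frac12$.

It remains to bound $h=h(S)$. The sets $D_1,\dots,D_n$, together with the open
halfplane to the left of the all-ones leaf, form a minimal family with no common
point in $S$. Hence $h>n$.

For the upper bound, let $Z$ be the set of $h$ points from
Lemma~\ref{lem:witness}, and let $m(v)=|Z\cap S_v|$. For $|v|<n$, one of
$S_{v0}$, $S_{v1}$ and $S\setminus S_v$ contains at most one point of $Z$.
Otherwise (a) would place $s_v$ in every polytope $K_j$. It follows by induction
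from the leaves that
\[
m(u)\le h-2\quad\Longrightarrow\quad m(u)\le2(n-|u|)+1,
\]
because one child of such a $u$ contributes at most one point, and $s_u$
contributes at most one more. Take a longest string $v$ with $m(v)\ge h-1$. If
$|v|=n$, then $h\le2$. Otherwise the implication applies to both children of
$v$, and $h\le m(v)+1\le2(2n-1)+2=4n$.
\end{proof}

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
Assume that $\RR$ is nonempty. Let $\varphi(x_1,\dots,x_k)$ be a member of $\RR$
containing $x_1,\dots,x_k$ if there is one, and an arbitrary member otherwise.
This map is fixed before any sampling.

Suppose that some member of $\RR$ contains $X_j$ for all $j$ in a set $J$ of size
$4k$. The sets $\{j\in J:X_j\notin R\}$, for $R\in\RR$, form a family of VC
dimension at most $V$. Under the uniform distribution on $J$, this family has a
$\frac12$-net of size at most $k$. Enlarge the net to exactly $k$ indices
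$j_1,\dots,j_k$ of $J$.

The region $R'=\varphi(X_{j_1},\dots,X_{j_k})$ contains these $k$ outputs. By the
net property, it omits at most $2k$ of the outputs indexed by $J$. There are thus
$k$ further indices $j_{k+1},\dots,j_{2k}$ with
\[
X_{j_{k+1}},\dots,X_{j_{2k}}\in\varphi(X_{j_1},\dots,X_{j_k}).
\]
The outputs are exchangeable, so this event has probability at most $\alpha$ for
each fixed tuple of distinct indices. There are at most $M^{2k}$ tuples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
If $n<2d$, the bound exceeds $1$. Otherwise, form $2d$ disjoint blocks of
$b=\lfloor n/(2d)\rfloor$ constraints each, and discard the rest. Suppose that the
retained constraints have a common point in $R$, and let $x^*$ be the
lexicographically least such point, which exists by compactness.

The set $L$ of points lexicographically smaller than $x^*$ is convex. The family
consisting of $L$ and the retained sets $R\cap C_i$ has empty intersection, so by
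Helly's theorem at most $d+1$ of its members do. One of these is $L$, because all
the others contain $x^*$. Consequently, there are $d$ blocks whose
lexicographically least common point in $R$ is $x^*$.

For any fixed choice of $d$ blocks, their least common point in $R$, if it
exists, has error greater than $\eta$ and is independent of the other $d$ blocks.
It satisfies those blocks with probability at most $(1-\eta)^{db}$. Since
$db\ge n/2-d$, the total probability is at most
\[
\binom{2d}{d}e^{-\eta(n/2-d)}\le(4e)^de^{-\eta n/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agn-avoid}]
Condition (1) of Definition~\ref{def:avoid} holds by the choice of $k$. For
condition (2), fix $\varphi$ and write $\sigma=\varphi(X_1,\dots,X_k)$. For each
$i\in[N]$, let $W_i=\{j:k<j\le2k,\ i\in T_j\}$ and define
\begin{align*}
u_i&=\I[i\notin T_1\cup\dots\cup T_k], &
\xi_i&=\I[C_i\cap\sigma=\emptyset]-\I[z\notin C_i],\\
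w_i&=|W_i|, &
\Delta_i&=\sum_{j\in W_i}\big(\I[X_j\notin C_i]-\I[z\notin C_i]\big).
\end{align*}
Let $\theta=\E u_i=(1-\frac1{2k})^k$, which lies in $[\frac12,1]$.

Each $X_j$ makes no more mistakes than $z$ on its own subsample, so
$\sum_i\Delta_i\le0$. If $X_{k+1},\dots,X_{2k}$ all lie in $\sigma$, then
$\Delta_i\ge w_i\xi_i$ for every $i$, and hence
\[
Y:=\sum_iu_iw_i\xi_i\ \le\ \sum_iu_i\Delta_i\ \le\
\sum_i(u_i-\theta)\Delta_i=:Y' .
\]
It therefore suffices to bound $\Pr[Y\le Y']$.

The $w_i$ are independent binomial variables of mean $\frac12$, and
\[
\E\,w_i^2e^{w_i}\le\E\,e^{2w_i}\le e^{(e^2-1)/2}<26 .
\]
We use this together with the inequality $e^t\le1+t+\frac12t^2e^{|t|}$. Fix
$\lambda\in(0,1]$.

First condition on the sample and on $T_{k+1},\dots,T_{2k}$. This fixes all the
$\Delta_i$ and $w_i$, with $|\Delta_i|\le w_i$. The variables $u_i-\theta$ remain
independent with mean zero. Therefore
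\[
\E\,e^{\lambda Y'}
\le\E\prod_i\left(1+\tfrac12\lambda^2w_i^2e^{w_i}\right)
\le e^{13\lambda^2N}.
\]

Next condition instead on $T_1,\dots,T_k$ and the constraints they index. This
fixes $\sigma$ and all the $u_i$. Over the indices with $u_i=1$, the variables
$w_i$ and $\xi_i$ are mutually independent. Each such $\xi_i$ lies in $[-1,1]$
and has mean $\kappa(\sigma)-\err(z)>\gamma$. Therefore
\[
\E\,e^{-\lambda Y}
\le\E\left(1-\tfrac12\lambda\gamma+13\lambda^2\right)^{\sum_iu_i}
=\left(1-\tfrac12\theta\lambda\gamma+13\theta\lambda^2\right)^N
\le e^{-\lambda\gamma N/4+13\lambda^2N}.
\]

By Markov's inequality and the Cauchy--Schwarz inequality,
\[
\Pr[Y\le Y']\le\E\,e^{\lambda(Y'-Y)/2}\le e^{13\lambda^2N-\lambda\gamma N/8}.
\]
Taking $\lambda=\gamma/208$ gives $e^{-\gamma^2N/3328}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $E$ be the event that a constraint $C\sim\D$ meets $\sigma$ but does not
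contain $y$. Since $y\in\sigma$, we have $\Pr[E]=\err(y)-\kappa(\sigma)$. If this
is zero, take $\sigma'=\sigma$. Otherwise, for each $C$ in $E$, choose a closed
halfspace $H_C$ that contains $y$ and is disjoint from $C$. Let $\mu$ be the
distribution of $H_C$ conditioned on $E$.

Consider the sets $\{H:x\in H,\ x'\notin H\}$, for $x,x'\in\R^d$. Each is defined
by two linear inequalities in the coefficients of $H$, so together they have VC
dimension $O(d)$. Put $\eta=1/(2(d+1)^2)$. By Theorem~\ref{thm:net}, they have an
$\eta$-net $\mathcal N$ under $\mu$ of size at most $r=O(d^3\log2d)$, where $r$ is
an integer depending only on $d$.

For $j\in J(\sigma)$, define the polytope
\[
P_j=\sigma\cap\bigcap\{H\in\mathcal N:X_j\in H\}.
\]
It contains $X_j$, so we can choose a simplex $\sigma_j\ni X_j$ spanned by
vertices of $P_j$. Fix a description of $\sigma$ by at most $2d+1$ halfspaces.
Every vertex of every $P_j$ is the unique common point of $d$ boundary
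hyperplanes from this description and from $\mathcal N$. The number of distinct
simplices $\sigma_j$ is thus at most
\[
\Gamma=(r+2d+1)^{d(d+1)} .
\]

Call $j\in J(\sigma)$ \emph{light} if $|J(\sigma_j)|<|J(\sigma)|/(h\Gamma)$, and
\emph{heavy} otherwise. Since $j\in J(\sigma_j)$, fewer than $|J(\sigma)|/h$
indices are light. The center $y$ therefore lies in the convex hull of the heavy
outputs, and so in the hull of at most $d+1$ of them. Every halfspace containing
$y$ contains one of these outputs. It follows that some heavy $j$ satisfies
\[
\mu\{H:X_j\in H\}\ge\frac1{d+1}.
\]

Set $\sigma'=\sigma_j$, which contains the required number of outputs. If $x'$ is
a vertex of $\sigma'$, then no member of $\mathcal N$ contains $X_j$ and omits
$x'$. Hence $\mu\{H:X_j\in H,\ x'\notin H\}\le\eta$. A union bound over the
vertices gives
\[
\mu\{H:\sigma'\subseteq H\}\ge\frac1{d+1}-(d+1)\eta=\frac1{2d+2}.
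\]
A constraint $C$ in $E$ with $\sigma'\subseteq H_C$ misses $\sigma'$ although it
meets $\sigma$. Every constraint that misses $\sigma$ also misses $\sigma'$.
Therefore $\kappa(\sigma')\ge\kappa(\sigma)+\Pr[E]/(2d+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agn}]
Let $\gamma=\eps/5$, take $V$ and $k$ from Lemma~\ref{lem:agn-avoid}, and set
\[
L=\lceil(2d+2)\ln(3/\gamma)\rceil,\qquad M=4k(h\Gamma)^L .
\]
The learner runs $(k,M)$-bagging on $N$ examples with an empirical risk minimizer.
For each distinct nonempty set $J(\sigma)$, as $\sigma$ ranges over simplices, it
selects one center of the corresponding outputs as a \emph{candidate}. There are
at most $(M+1)^V$ candidates. It returns the candidate with the fewest mistakes
on $N$ further examples.

Fix $z\in S$ with $\err(z)\le\inf_{s\in S}\err(s)+\gamma$. By
Lemma~\ref{lem:agn-avoid} and Theorem~\ref{thm:framework}, except with
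probability $M^{2k}e^{-\gamma^2N/3328}$, every simplex $\sigma$ satisfies
\begin{equation}\label{eq:heavy}
|J(\sigma)|\ge4k\quad\Longrightarrow\quad\kappa(\sigma)\le\err(z)+\gamma .
\end{equation}

Assume~\eqref{eq:heavy}, and suppose that every candidate has error greater than
$\err(z)+2\gamma$. Start from a simplex $\sigma_0$ containing all the outputs.
Obtain $\sigma_1,\dots,\sigma_L$ by applying Lemma~\ref{lem:descent} repeatedly,
each time with the candidate of the current simplex. Then
$|J(\sigma_L)|\ge4k$. The gaps $g_t=\err(z)+2\gamma-\kappa(\sigma_t)$ satisfy
\[
g_0\le2,\qquad g_{t+1}\le\left(1-\frac1{2d+2}\right)g_t .
\]
Hence $g_L\le2\gamma/3$, which contradicts~\eqref{eq:heavy}. So some candidate
has error at most $\err(z)+2\gamma$.

By Hoeffding's inequality, the validation error of every candidate is within
$\gamma$ of its true error, except with probability $2(M+1)^Ve^{-2\gamma^2N}$. The
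returned point then has error at most
$\err(z)+4\gamma\le\inf_{s\in S}\err(s)+\eps$. Both failure probabilities are at
most $\delta/2$ for some $N=O((k\ln M+\ln\frac1\delta)/\gamma^2)$. Finally,
\[
k\ln M
=O\left(d^2\log(2d)\cdot d\ln\tfrac1\eps\cdot\big(\ln h+d^2\log2d\big)\right)
=O\left(d^4(d^2+\ln h)\ln\tfrac1\eps\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $s_1,\dots,s_h$ and $K_1,\dots,K_h$ from Lemma~\ref{lem:witness}. For
$A\subseteq[h]$, let $C_A=\bigcap_{j\in A}K_j$, with $C_\emptyset=\R^d$. For each
$y\in S$, let $j(y)$ be the least index with $y\notin K_{j(y)}$. We choose a
hidden index $i^*\in[h]$ uniformly and draw constraints $C_A$ for random sets
$A$. We may assume that the learner is shown the sets $A$ themselves.

For the realizable problem, $A$ omits $i^*$ and includes each other index
independently with probability $2\eps$. Then $\err(s_{i^*})=0$, while
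$\err(y)\ge2\eps$ whenever $j(y)\ne i^*$. A successful learner thus identifies
$i^*$. Given the sample, $i^*$ is uniform among the indices that never appeared.
Each other index fails to appear independently with probability
$q=(1-2\eps)^N\ge e^{-4\eps N}$. So the failure probability is at least
\[
\tfrac12\left(1-(1-q)^{h-1}\right)\ge\tfrac14\min\{1,(h-1)q\}.
\]
For this to be at most $\delta<\frac14$, we need $(h-1)e^{-4\eps N}\le4\delta$,
which is the first bound.

For the agnostic problem, include $i^*$ with probability $\frac12-2\eps$ and each
other index with probability $\frac12$, all independently. Then
$\err(s_{i^*})=\frac12-2\eps$, while $\err(y)\ge\frac12$ whenever $j(y)\ne i^*$.
Again a successful learner identifies $i^*$. Given $i^*$, the relative entropy of
$A$ with respect to a uniformly random subset is at most $16\eps^2$. The mutual
information between $i^*$ and the sample is therefore at most $16\eps^2N$. By
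Fano's inequality, the success probability is at most
$(16\eps^2N+\ln2)/\ln h$. When $h\ge4$, success probability at least $\frac34$
forces $N\ge\ln h/(64\eps^2)$.

If $h(S)=\infty$, these arguments apply with arbitrarily large $h$.

Finally, each $C_A$ is a polyhedron, say
$\{w:\langle a_t,w\rangle+b_t\le0\text{ for }t=1,\dots,m\}$, where we pad with
trivial inequalities so that $m$ is the same for all $A$. Regard $A$ as an
instance whose true label $0$ has score $0$ and whose label $t$ has score
$\langle a_t,w\rangle+b_t$. The weights that give the true label the highest
score are exactly those in $C_A$.
\end{proof}

\end{document}
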